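# Optimal worst-case rates for line-search, from Golden Section to bisection

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the best worst-case behaviour of deterministic line-search algorithms that compare each new point with the best one so far. Uniextremal functions are graded by an asymmetry bound $\theta\in[\frac12,1]$, where $\theta=\frac12$ covers symmetric functions and $\theta=1$ imposes no restriction. The optimal reduction rate of the uncertainty interval is the positive root $r_\theta$ of $r^2+\theta r=\theta$. More precisely, for $\theta<1$ and a positive non-decreasing sequence $K_N$, a length $O(K_Nr_\theta^N)$ can be guaranteed after $N$ evaluations, simultaneously for all $N$, if and only if $\sum 1/K_N<\infty$. The case $\theta=\frac12$ answers a question of Pronzato, Wynn and Zhigljavsky: the worst-case rate $1/2$ is attainable for symmetric functions. We also construct a single algorithm, working on a slightly expanded interval, that attains every rate $r_\theta$ without knowing $\theta$. On every uniextremal function its interval is at most $1+\delta$ times as long as the Golden-Section interval, for a prescribed $\delta>0$.

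**Key words**—Golden Section, line search, worst-case analysis, comparison algorithm, lower bound

**AMS subject classification**—65K05, 68Q25

## 1 Introduction

Let $f$ be uniextremal, that is, strictly decreasing up to an unknown point $x^*\in[A,B]$ and strictly increasing from that point on. Put $L_0=B-A$.

A *second-order algorithm* [2, 5] starts from an interval $[A_1,B_1]\supseteq[A,B]$ on which $f$ is defined, and from a test point $E_1$ in that interval. At iteration $n$ it selects an untested point $E'_n\in[A_n,B_n]$. The selection is deterministic, and may depend on $n$ and on all earlier comparisons. Write $U_n<V_n$ for the two points $E_n,E'_n$. If $f(U_n)<f(V_n)$, then $(V_n,B_n]$ is removed (right deletion) and $E_{n+1}=U_n$. Otherwise $[A_n,U_n)$ is removed (left deletion) and $E_{n+1}=V_n$.

We call $E_{n+1}$ the *winner* of the iteration. The other point, the *loser*, becomes an end of $[A_{n+1},B_{n+1}]$. After $N$ evaluations, $x^*$ is known to lie in an interval of length $L_N=B_N-A_N$.

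The Golden-Section (GS) algorithm gives $L_N=L_0\lambda^{N-1}$, with $\lambda=(\sqrt5-1)/2$. When $N$ is known in advance, the Fibonacci algorithm gives $L_0/F_{N+1}$, where $F_1=F_2=1$. Kiefer [1, 2] showed that the rate $\lambda$ cannot be improved over the class of all uniextremal functions.

Faster convergence is possible when $f$ is symmetric about $x^*$, or locally symmetric in the sense that

$$\bigl|f(x)-f(x^*)-C|x-x^*|^\gamma\bigr|\le D|x-x^*|^{\gamma+\omega}\quad\text{for }|x-x^*|\le\ell, \tag{1}$$

with $C,\gamma,\omega,\ell>0$ and $D\ge0$. Let $ML_N$ be the largest value of $L_N$ over symmetric functions. Pronzato, Wynn and Zhigljavsky [5, Theorem 2] computed $ML_N$ for their algorithm GS4. It satisfies $\frac1N\log ML_N\to-0.5177$, against $-0.4812$ for GS.

As reported in [5, Section 6], the lower bound $-\log2$ is attained in the ergodic sense in [9], and approached for the expected length in [4]. That section leaves open whether it can be attained in the worst case. The same authors pursued the subject in [6, 7]. We know of no solution there or elsewhere, although we have not been able to consult [4, 6, 7, 9] directly. The difficulty is that $[A_N,B_N]$ must contain the minimiser of every uniextremal function that agrees with the comparisons. Locating $x^*$ under the assumption of symmetry therefore does not suffice.

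We show that the answer is positive, and we characterise the non-decreasing factors that can accompany $2^{-N}$. For example, $ML_N=O(N(\log N)^2\,2^{-N})$ is attainable, whereas $ML_N=O(N\log N\,2^{-N})$ is not. The same characterisation holds, with another rate, for every class of functions with asymmetry bounded by some $\theta<1$.

Two ingredients have precedents. Keeping the search direction after a success and reversing it after a failure is a classical device of direct search, see Rosenbrock [8]. The principle of accelerating a method only as far as a minimax guarantee allows, used in Section 6, appears for root finding in Oliveira and Takahashi [3].

### 1.1 Outline of the paper

Section 2 defines the algorithm. Section 3 introduces the classes of functions and bounds the runs of consecutive successes. Finite sample bounds follow in Section 4, including one that beats the Fibonacci algorithm on symmetric functions for all $N\ge12$. Section 5 contains the lower bound and the characterisation of attainable rates (Theorem 3). Section 6 treats functions of unknown asymmetry, and Section 7 compares the results with those for GS and GS4.

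## 2 The algorithm

Besides $E_n$ and $[A_n,B_n]$, the algorithm keeps a direction. Let $g_n$ be the distance from $E_n$ to the end of the interval that lies in this direction (the *front* end), and $h_n$ the distance to the other (*rear*) end.

**Step (0):** Choose $\theta\in[\frac12,1]$ and a decreasing positive sequence $(\sigma_n)$, scaled so that $\theta(\sigma_1+\sigma_2)=L_0$.

**Step (i):** Take $[A_1,B_1]=[A,B]$ and $E_1=A+\theta\sigma_2$. Face to the right and set $n=1$.

**Step (ii):** Place $E'_n$ ahead of $E_n$, at distance

$$s_n=\min\{\sigma_{n+2},\tfrac23g_n\}. \tag{2}$$

**Step (iii):** Compare the two points and delete accordingly. If $E'_n$ wins (a *success*), keep the direction. Otherwise (a *failure*), reverse it. Increase $n$ by one and return to Step (ii).

The loser always becomes the rear end, and

$$(g_{n+1},h_{n+1})=\begin{cases}(g_n-s_n,\ s_n)&\text{after a success},\\ (h_n,\ s_n)&\text{after a failure}.\end{cases} \tag{3}$$

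The choice $\theta=1$, $\sigma_n=L_0\lambda^n$ gives GS. We shall let $\sigma_n$ decrease faster.

## 3 Asymmetry and runs of successes

### 3.1 Classes of functions

We say that $f$ has *asymmetry at most $\theta$* on an interval containing $x^*$ if, for distinct points $u,v$ of that interval,

$$f(u)\le f(v)\quad\Longrightarrow\quad\frac{x^*-u}{v-u}\le\theta. \tag{4}$$

Thus $x^*$ lies at most a fraction $\theta$ of the way from a better point to a worse one. The condition is automatic when $u$ and $v$ are on the same side of $x^*$. For $\theta<1$, its conclusion can be written $|u-x^*|\le\kappa|v-x^*|$, with $\kappa=\theta/(1-\theta)$.

Let $\mathcal F_\theta$ be the class of uniextremal functions with $x^*\in[A,B]$ and asymmetry at most $\theta$ on $[A_1,B_1]$. Define

$$ML_N(\theta)=\sup_{f\in\mathcal F_\theta}L_N .$$

Symmetric functions belong to $\mathcal F_{1/2}$, and all uniextremal functions belong to $\mathcal F_1$. As an intermediate example, if $f'(x^*)=0$ and $0<c_1\le f''\le c_2$, one may take $\kappa=\sqrt{c_2/c_1}$.

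The rate associated with $\mathcal F_\theta$ will be

$$r_\theta=\frac{\sqrt{\theta^2+4\theta}-\theta}{2},\qquad r_\theta^2+\theta r_\theta=\theta. \tag{5}$$

It increases continuously from $r_{1/2}=\frac12$ to $r_1=\lambda$, and $r_\theta<\theta$ when $\theta>\frac12$. We use sequences of the form

$$\sigma_{n+1}=r_\theta(1+\epsilon_n)\sigma_n,\qquad 0\le\epsilon_n\le\tfrac12, \tag{6}$$

which are decreasing because $3\lambda/2<1$.

### 3.2 Runs

With Section 6 in view, we allow Steps (ii) and (iii) to be started at any iteration $m$ such that

$$g_m\le\sigma_m,\qquad h_m\le\sigma_{m+1}. \tag{7}$$

Call a success at iteration $i$ *full* if $s_i=\sigma_{i+2}$. For $n\ge m$, let $j(n)$ be the least $j\in[m,n]$ such that iterations $j,\dots,n-1$ are all full successes.

**Lemma 1** *Assume (7), and let $n\ge m$ and $j=j(n)$. For every uniextremal $f$,*

$$h_n\le\sigma_{n+1},\qquad g_n\le\sigma_j-\sum_{i=j+2}^{n+1}\sigma_i. \tag{8}$$

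*Suppose also that $f$ has asymmetry at most $\theta+\eta$ on $[A_j,B_j]$, with $\eta\ge0$, and that one of the following holds:*

- *both ends of $[A_j,B_j]$ have been tested;*
- *$g_m\le\theta\sigma_m$ and $h_m\le\theta\sigma_{m+1}$.*

*Then*

$$\sum_{i=j+2}^{n+1}\sigma_i\le(\theta+\eta)(\sigma_j+\sigma_{n+1}). \tag{9}$$

*If, in addition, (6) holds, then*

$$(\epsilon_j-4\eta)\,\sigma_j\le2\sigma_n. \tag{10}$$

**Proof.** The bound on $h_n$ follows from (2), (3) and (7).

Next, $g_j\le\sigma_j$. For $j=m$ this is (7). If iteration $j-1$ was a failure, then $g_j=h_{j-1}\le\sigma_j$. If it was a success that was not full, then

$$g_j=\tfrac12s_{j-1}<\tfrac12\sigma_{j+1}<\theta\sigma_j. \tag{11}$$

The subsequent full successes give (8).

The remaining statements are trivial for $n=j$, so let $n>j$. Measure positions from $E_j$ in the direction of the run. We claim that $x^*\le(\theta+\eta)\sigma_j$.

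If the front end at iteration $j$ has been tested, the claim follows from (4), since $E_j$ is a best tested point. Otherwise the second alternative of the lemma holds. There are then three possibilities: $j=m$; or $j=m+1$ and iteration $m$ was a failure; or (11) applies. Indeed, any later failure turns a loser into the front end. In all three cases $x^*\le g_j\le\theta\sigma_j$, which proves the claim.

The point $E_n$ has position $\sum_{i=j+2}^{n+1}\sigma_i$ and has beaten $E_{n-1}=E_n-\sigma_{n+1}$. By (4), $x^*\ge E_n-(\theta+\eta)\sigma_{n+1}$. This proves (9).

Finally, (5) and (6) give

$$\sigma_{i+2}+\theta\sigma_{i+1}-\theta\sigma_i\ge\theta\epsilon_i\sigma_i\ge0.$$

Summing over $j\le i<n$ and using (9), we obtain

$$\theta\epsilon_j\sigma_j\le\sum_{i=j+2}^{n+1}\sigma_i+\theta(\sigma_n-\sigma_j)\le2\theta\sigma_n+2\eta\sigma_j .$$

Division by $\theta\ge\frac12$ yields (10). ■

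## 4 Finite sample behaviour

### 4.1 General bounds

**Theorem 1** *Let $\theta\in[\frac12,1]$, and run the algorithm of Section 2 with the sequence (6).*

*(i) If $(\epsilon_n)$ is positive and non-increasing, then for all $N\ge1$*

$$ML_N(\theta)\le\frac{6L_0}{\epsilon_N}\,r_\theta^{N-1}\prod_{n<N}(1+\epsilon_n).$$

*(ii) If $N$ is given in advance, $(\epsilon_n)$ can be chosen so that $ML_N(\theta)\le2000\,L_0\,r_\theta^{N-1}$.*

**Proof.** Lemma 1 applies with $m=1$ and $\eta=0$. For $j=j(N)$ it gives

$$L_N\le2\sigma_j\le4\sigma_N/\epsilon_j. \tag{12}$$

Since $\sigma_1\le L_0/(\theta(1+r_\theta))\le4L_0/3$, statement (i) follows.

For (ii), take $\epsilon_n=\frac15r_\theta^{(N-n)/2}$ for $n\le N$, and $\epsilon_n=0$ afterwards. Then $\sum\epsilon_n<1$, so (10) gives

$$\epsilon_j\le2e\,r_\theta^{N-j}=50e\,\epsilon_j^2.$$

Hence $1/\epsilon_j\le50e$, and (12) gives $L_N\le\frac{800}3e^2L_0r_\theta^{N-1}\le2000\,L_0r_\theta^{N-1}$. ■

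### 4.2 An explicit choice for symmetric functions

For moderate $N$, much better constants come from using (9) directly.

**Corollary 1** *Take $\theta=\frac12$ and $\sigma_{n+1}=0.545\,\sigma_n$. For every symmetric uniextremal $f$ and every $N\ge1$,*

$$L_N\le0.91\,(0.545)^{N-3}L_0 .$$

*This is less than $L_0\lambda^{N-1}$ for $N\ge10$, and less than $L_0/F_{N+1}$ for $N\ge12$.*

**Proof.** Put $\rho=0.545$. By (9), a run of three full successes would require $\rho^2+\rho^3+\rho^4/2\le\frac12$. The left-hand side exceeds $0.503$, so $N-j(N)\le2$. Now (8) gives

$$L_N\le\sigma_N\max\Bigl\{1+\rho,\ \frac1\rho,\ \frac{1-\rho^2}{\rho^2}\Bigr\}=\frac{2L_0\rho^{N-1}}{1+\rho}\cdot\frac{1-\rho^2}{\rho^2}=2(1-\rho)\rho^{N-3}L_0 .$$

The two comparisons hold at $N=10$ and $N=12$ by direct evaluation. They persist because $\lambda$ and $F_{N+1}/F_{N+2}$ exceed $\rho$. ■

The corresponding thresholds for GS4 are $38$ and $42$ [5, Corollary 1]. Table 1 gives some values. Its first three columns of lengths are from [5, Table 3].

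| $N$ | GS | Fibonacci | GS4 | bound of Corollary 1 |
|---|---|---|---|---|
| 10 | $1.316\cdot10^{-2}$ | $1.124\cdot10^{-2}$ | $2.313\cdot10^{-2}$ | $1.300\cdot10^{-2}$ |
| 20 | $1.070\cdot10^{-4}$ | $9.136\cdot10^{-5}$ | $1.640\cdot10^{-4}$ | $3.005\cdot10^{-5}$ |
| 30 | $8.697\cdot10^{-7}$ | $7.428\cdot10^{-7}$ | $7.366\cdot10^{-7}$ | $6.947\cdot10^{-8}$ |

Table 1: Worst-case lengths for symmetric functions ($L_0=1$).

## 5 Optimal asymptotic behaviour

In this section we fix $\theta\in[\frac12,1)$ and an arbitrary second-order algorithm. We write $r=r_\theta$, $M_N=ML_N(\theta)$ and $s_n=V_n-U_n$. The deletions will be chosen by an adversary.

### 5.1 Realisable sequences of deletions

With any sequence of deletions we associate nested open intervals, called *cells*. Put $J_1=(A,B)$ and

$$J_{n+1}=\begin{cases}J_n\cap(-\infty,\ U_n+\theta s_n)&\text{after a right deletion},\\ J_n\cap(V_n-\theta s_n,\ \infty)&\text{after a left deletion}.\end{cases}$$

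Then $J_n\subset(A_n,B_n)$. Moreover, the loser of iteration $n$ is at distance at least $(1-\theta)s_n$ from every point of $J_{n+1}$.

**Lemma 2** *If $J_N\ne\emptyset$, the first $N-1$ deletions are produced by some $f\in\mathcal F_\theta$. In particular, $M_N\ge L_N\ge|J_N|$. For $\theta=\frac12$ one can take $f(x)=|x-x^*|$.*

**Proof.** Choose $x^*\in J_N\setminus\{E_N\}$. Assign the value $0$ to $x^*$, the value $1$ to $E_N$, and the value $N+1-n$ to the loser of iteration $n$. On each side of $x^*$, the assigned values increase with the distance from $x^*$. Piecewise linear interpolation, continued linearly to $+\infty$ on both sides, therefore gives a uniextremal $f_0$ that produces the deletions with strict inequalities.

After composing $f_0$ with an increasing map, we may assume that $f_0(x^*-t)=t$ for $t\ge0$. Write $\varphi_0(t)=f_0(x^*+t)$, and define

$$f(x^*-t)=t,\qquad f(x^*+t)=\varphi(t)=\min\{\kappa t,\max\{t/\kappa,\varphi_0(t)\}\}.$$

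The function $\varphi$ is strictly increasing and $t/\kappa\le\varphi(t)\le\kappa t$, so $f\in\mathcal F_\theta$.

Comparisons on one side of $x^*$ are unchanged. Consider a comparison between $U_n=x^*-t$ and $V_n=x^*+t'$, with $t,t'>0$. If $U_n$ won, then $t<\varphi_0(t')$, and $t<\kappa t'$ because $x^*\in J_{n+1}$. Hence $t<\varphi(t')$. If $V_n$ won, then $\varphi_0(t')<t$ and $t'/\kappa<t$, so $\varphi(t')<t$. For $\theta=\frac12$ we have $\kappa=1$ and $\varphi(t)=t$. ■

### 5.2 A potential

Write a non-empty cell as $J_n=(E_n-a_n,E_n+b_n)$. We call the pair $(a_n,b_n)$ *regular* if $\theta=\frac12$, or if $a_n,b_n>0$. Thus $E_n$ may lie outside a regular cell only when $\theta=\frac12$.

Put $w=r/\theta\in[\frac12,1]$. By (5), $w\theta=r$ and $r(1+w)=1$. Define

$$\Phi(a,b)=\max\{a+wb,\ wa+b\}.$$

This function is positively homogeneous. Increasing either argument by $t\ge0$ increases $\Phi$ by at least $wt$ and at most $t$. For a regular pair,

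$$\tfrac34(a+b)\le\Phi(a,b)\le a+b,$$

and $\Phi(a,b)=a+b$ when $\theta=\frac12$.

To obtain more than the exponential rate, we add *surcharges* $\alpha,\beta$ to the two sides of the cell. They account for the evaluations that will later be needed to move the ends of the uncertainty interval. Set $c=1/24$ if $\theta=\frac12$, and $c=\min\{1/24,1-w\}>0$ otherwise.

**Lemma 3** *Let $(a,b)$ be regular, let $\Psi=\Phi(a+\alpha,b+\beta)$, and suppose that $0\le\alpha,\beta\le c\Psi$. Whatever the new test point, some deletion leads to a regular pair $(a',b')$ with*

$$\Phi(a'+\alpha',b'+\beta')\ge r\Psi. \tag{13}$$

*Here $(\alpha',\beta')=(\alpha,0)$ after a right deletion, and $(\alpha',\beta')=(0,\beta)$ after a left deletion.*

**Proof.** By symmetry, assume that $E'=E+s$ with $s>0$.

**Case a: $\theta=\frac12$.** If $E+s/2$ belongs to the cell, both deletions give regular pairs. The two values of the left-hand side of (13) then add up to $\Psi$, so one is at least $\Psi/2$. Otherwise one deletion leaves the cell unchanged, and gives a value of at least $(1-c)\Psi$.

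**Case b: $\theta>\frac12$.** If $s\ge b$, a right deletion gives the regular pair $(a,\min\{b,\theta s\})$. Its value is at least

$$\Phi(a+\alpha,\theta b)\ge\theta\,\Phi(a+\alpha,b)\ge\theta(1-c)\Psi\ge r\Psi .$$

If $s<b$, the two deletions give the regular pairs $(a,\theta s)$ and $(\theta s,b-s)$. Their values satisfy

$$\Psi'\ge a+\alpha+rs,\qquad \Psi''\ge b+\beta-(1-r)s .$$

When $a+\alpha\ge b+\beta$, we have $\Psi'\ge\Psi/(1+w)=r\Psi$. When $a+\alpha<b+\beta$, we have

$$(1-r)\Psi'+r\Psi''\ge(1-r)(a+\alpha)+r(b+\beta)=r\Psi,$$

so one of the two values is at least $r\Psi$. ■

### 5.3 The lower bound

**Theorem 2** *For $\theta\in[\frac12,1)$, every second-order algorithm satisfies*

$$ML_N(\theta)\ge\tfrac12L_0r_\theta^{N-1}\quad(N\ge1),\qquad\qquad\sum_{N\ge1}\frac{r_\theta^N}{ML_N(\theta)}<\infty .$$

*For $\theta=\frac12$, this remains true when the supremum defining $ML_N(\theta)$ is restricted to the functions $|x-x^*|$.*

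**Proof.** We use only Lemma 2 and the fact that $M_N$ is non-increasing. The last assertion therefore needs no separate argument.

*Reaching a regular pair.* Suppose that $J_n=(y,z)$ is non-empty and not regular. Then $\theta>\frac12$, and by symmetry we may assume that $U_n\le y$. We claim that some deletion gives $|J_{n+1}|\ge\theta|J_n|$.

If $V_n\le z$, a left deletion does so, because $V_n-\theta s_n-y\le(1-\theta)(z-y)$. If $V_n>z$, then $s_n>|J_n|$ and

$$(U_n+\theta s_n-y)+(z-V_n+\theta s_n)=|J_n|+(2\theta-1)s_n\ge2\theta|J_n|,$$

so one of the two deletions does so.

The adversary makes such deletions until the pair is regular. If this never happens, then $M_N\ge L_0\theta^{N-1}$ for all $N$, and the theorem follows from $\theta>r$. Otherwise let $n_0$ be the first regular index. Then $|J_n|\ge L_0r^{n-1}$ for $n\le n_0$. Applying Lemma 3 from $n_0$ on, with zero surcharges, proves the first inequality.

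*Choice of the surcharges.* The series converges if $M_N$ does not tend to zero, so assume that $M_N\to0$. For $t>0$ define

$$\nu(t)=\min\{N:M_N<t\}.$$

We now use another strategy from iteration $n_0$ on. Start with $\alpha_{n_0}=\beta_{n_0}=0$, and write $\Psi_n=\Phi(a_n+\alpha_n,b_n+\beta_n)$. At iteration $n$, among the deletions leading to a regular pair, choose one that maximises the left-hand side of (13). Keep the surcharge on the other side, and give the deleted side the new surcharge

$$c\,\Psi_n\,r^{\nu_n-n},\qquad\text{where }\nu_n=\nu((1-\theta)s_n).$$

We show by induction that $\alpha_n,\beta_n\le c\Psi_n$. Suppose that this holds up to index $n$. By Lemma 3, $\Psi_{i+1}\ge r\Psi_i$ for $n_0\le i\le n$. A non-zero surcharge present at index $n+1$ was created at some iteration $i\le n$ whose loser is still an end of $[A_{n+1},B_{n+1}]$. Therefore

$$M_{n+1}\ge L_{n+1}\ge(1-\theta)s_i,$$

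which gives $\nu_i>n+1$. The surcharge is thus at most $c\Psi_ir^{n+1-i}\le c\Psi_{n+1}$, as required.

Consequently, for all $n\ge n_0$,

$$M_n\ge a_n+b_n\ge(1-2c)\Psi_n,\qquad \Psi_{n+1}\ge r\Psi_n\bigl(1+wc\,r^{\nu_n-n-1}\bigr). \tag{14}$$

*The gain over two iterations.* Put $t_n=(1-\theta)c\Psi_n$ and $\mu_n=\nu(t_n)$. By (14), $M_n\ge t_n$, so $\mu_n>n$. We claim that

$$\Psi_{n+2}\ge r^2\Psi_n\bigl(1+wc\,r^{\mu_n-n}\bigr). \tag{15}$$

If $s_i>c\Psi_n$ for $i=n$ or $i=n+1$, then $\nu_i\le\mu_n$, and (15) follows from (14).

Suppose instead that $s_n,s_{n+1}\le c\Psi_n$. By symmetry, let iteration $n$ be a left deletion. Then $a_{n+1}\le\theta s_n$, with equality unless the cell is unchanged. There are two possibilities.

- If $a_{n+1}\le0$, then $\theta=\frac12$ and the cell is unchanged. Hence $\Psi_{n+1}\ge(1-c)\Psi_n$.
- If $a_{n+1}>0$, then (14) and $\Psi_n\le2\Psi_{n+1}$ give
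$$b_{n+1}-s_{n+1}\ge(1-2c)\Psi_{n+1}-s_n-s_{n+1}\ge(1-6c)\Psi_{n+1}\ge\tfrac34\Psi_{n+1}.$$
A second left deletion would give a regular pair with $a'>0$ and $b'\ge b_{n+1}-s_{n+1}$. Since the adversary maximises, $\Psi_{n+2}\ge\frac34\Psi_{n+1}$.

In both cases $\Psi_{n+2}\ge\frac34r\Psi_n\ge\frac65r^2\Psi_n$, because $r<\frac58$. As $wc\,r^{\mu_n-n}\le1/24$, this proves (15).

*Summation.* Let $X_n=r^n/\Psi_n$. From (15),

$$X_n-X_{n+2}\ge\frac{wc}2\,r^{\mu_n-n}X_n=\frac{wc}{2}\,\frac{r^{\mu_n}}{\Psi_n}.$$

Hence $\sum_n r^{\mu_n}/t_n<\infty$. Since $\sum_{N:\,M_N<t_n}r^N=r^{\mu_n}/(1-r)$, exchanging the order of summation gives

$$\sum_{N\ge1}r^N\sum_{n\ge n_0:\ t_n>M_N}\frac1{t_n}<\infty. \tag{16}$$

We have $t_n\le M_n\to0$. For all large $N$ there is therefore a last index $n\ge n_0$ with $t_n>M_N$. For that index, $rt_n\le t_{n+1}\le M_N$. The inner sum in (16) is thus at least $r/M_N$, and $\sum_N r^N/M_N$ converges. ■

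The upper and lower bounds now match.

**Theorem 3** *Let $\theta\in[\frac12,1)$, and let $(K_N)$ be positive and non-decreasing. There is a second-order algorithm with*

$$ML_N(\theta)=O(K_N\,r_\theta^N)$$

*if and only if $\sum_N1/K_N<\infty$. The same equivalence holds for symmetric functions, with the bound $ML_N=O(K_N2^{-N})$.*

**Proof.** Necessity follows from Theorem 2. For sufficiency, apply Theorem 1(i) with $\epsilon_n=\min\{\frac12,1/K_n\}$. The product $\prod(1+\epsilon_n)$ is then finite. ■

**Corollary 2** *With $\theta=\frac12$ and $\epsilon_n=(n+1)^{-2}$, the algorithm of Section 2 satisfies*

$$\lim_{N\to\infty}\frac1N\log ML_N=-\log2 .$$

This answers the question in [5, Section 6].

## 6 Robustness with respect to unknown asymmetry

The guarantees of Theorem 1 require a valid bound $\theta$. We now remove this requirement by restarting the rule with a new sequence $(\sigma_n)$ whenever a run becomes too long.

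Fix $\delta\in(0,1]$ and a positive non-decreasing sequence $(K_n)$ with $\sum1/K_n<\infty$. Define

$$G_n=\max\{g_n,\ h_n/\lambda\},\qquad\text{so that}\quad L_n\le G_n/\lambda.$$

### 6.1 Sweeps

A *sweep* applies Steps (ii) and (iii) from some iteration $m$ on, with its own sequence $(\sigma_n)$ and its own indices $j(n)$. If it *breaks* at $n$, it ends before iteration $n$ is performed. We use two kinds of sweep. Both satisfy (7), and neither can break before performing an iteration. The bounds (17)–(19) below hold for every uniextremal $f$, up to and including the index of a break.

**Geometric sweeps.** For $\frac12<\rho\le\lambda$ and $k\ge1$, the sweep $S(\rho,k)$ uses $\sigma_n=\lambda G_m\rho^{n-m-1}$. It breaks at the first $n$ with $n-j(n)=k$. By (8),

$$G_{m+t}\le\Gamma(\rho,k)\,\rho^tG_m,\qquad \Gamma(\rho,k)=\frac\lambda\rho\max_{0\le i\le k}\rho^{-i}\Bigl(1-\sum_{l=2}^{i+1}\rho^l\Bigr). \tag{17}$$

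Clearly $1\le\Gamma(\rho,k)\le2^{k+1}$. Also $\Gamma(\lambda,k)=1$, since $1-\sum_{l=2}^{i+1}\lambda^l=\lambda^i$. By continuity we can fix an increasing sequence $\rho_k\in(\frac12,\lambda)$, tending to $\lambda$, such that

$$\prod_{k\ge1}\Gamma(\rho_k,k)\le1+\delta/3 .$$

**Halving sweeps.** Let $\tau_t=\min\{\frac15,\max\{1/K_t,1/t^2\}\}$. This sequence is non-increasing and summable, and $\tau_t\ge1/(5t^2)$. A halving sweep uses

$$\sigma_m=2G_m,\qquad\sigma_{n+1}=\tfrac12(1+\epsilon_n)\sigma_n,\qquad\epsilon_n=\tau_{n-m+1}.$$

It breaks at the first $n$ for which $\epsilon_j\sigma_j>4\sigma_n$, where $j=j(n)$.

At a break we have $j<n$, so $j(n-1)=j$ and $\epsilon_j\sigma_j\le4\sigma_{n-1}\le8\sigma_n$. Thus $\epsilon_j\sigma_j\le8\sigma_n$ throughout the sweep. Moreover $G_n\le\sigma_j$, by (8) and $\sigma_{n+1}\le\frac35\sigma_n<\lambda\sigma_n$. With $C_0=16\prod_t(1+\tau_t)$, it follows that

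$$G_{m+t}\le C_0\,2^{-t}G_m/\tau_{t+1}. \tag{18}$$

In particular, for each $\rho>\frac12$ there is a constant $H(\rho)\ge1$ such that

$$G_{m+t}\le H(\rho)\,\rho^tG_m. \tag{19}$$

### 6.2 The adaptive algorithm

Following an idea of [5], we expand the initial interval. Take

$$[A_1,B_1]=[A-\delta L_0/6,\ B+\delta L_0/6],\qquad E_1=A_1+\lambda^2L_1,$$

and face to the right. Then $L_1=(1+\delta/3)L_0$ and $G_1=\lambda L_1$. The lead gained over GS is measured by

$$R_n=L_1\lambda^n/G_n,\qquad R_1=1.$$

Put $Q_q=H(\lambda)\,2^{q(q+1)}$. The algorithm proceeds in rounds $q=1,2,\dots$, each with three phases.

**Phase 1:** Run $S(\rho_1,1),S(\rho_2,2),\dots$, passing to the next sweep at each break. End the phase as soon as $R_n\ge Q_q$, which may be immediately.

**Phase 2:** Run one halving sweep until it breaks.

**Phase 3:** For $i=1,\dots,q$, run $S\bigl(\frac12+\frac iq(\lambda-\frac12),\,q\bigr)$, passing to the next $i$ at each break. End the phase when one of these sweeps has performed $q^3$ iterations, or when the last one breaks.

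The first two phases may last for ever. The lead gained in Phase 1 pays for the possible losses in the other two.

**Theorem 4** *The adaptive algorithm, which depends only on $[A,B]$, $\delta$ and $(K_n)$, has the following properties for uniextremal $f$ on $[A_1,B_1]$ with $x^*\in[A,B]$.*

*(i) For every such $f$ and every $N\ge1$, $L_N\le(1+\delta)L_0\lambda^{N-1}$.*

*(ii) Let $\theta\in[\frac12,1]$ and $\ell>0$. Then $L_N\le r_\theta^{N-o(N)}$, uniformly over the functions with asymmetry at most $\theta$ within distance $\ell$ of $x^*$. In particular,*

$$\lim_{N\to\infty}\frac1N\log ML_N(\theta)=\log r_\theta\quad\text{for every }\theta\in[\tfrac12,1].$$

*(iii) $L_N=O(K_N2^{-N})$, uniformly over the functions that satisfy (1) with given $C,D,\gamma,\omega,\ell$.*

**Proof.** (i) Suppose that a round starts with $R_n\ge1$, as the first one does. By (17) and the choice of $(\rho_k)$, we have $R_n\ge(1+\delta/3)^{-1}$ throughout Phase 1. Phase 2 starts with $R_n\ge Q_q$. By (17) and (19), Phases 2 and 3 together never divide $R_n$ by more than $H(\lambda)(2^{q+1})^q=Q_q$. Hence $R_n\ge1$ during these phases and at the start of the next round. For all $N$ we conclude that

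$$L_N\le G_N/\lambda\le(1+\delta/3)^2L_0\lambda^{N-1}\le(1+\delta)L_0\lambda^{N-1}.$$

(ii) For $\theta=1$ the upper bound is (i), so let $\theta<1$. By (i) there is an $n_0$, independent of $f$, such that $L_n<\min\{\ell,\delta L_0/6\}$ for $n\ge n_0$. For these $n$, both ends of $[A_n,B_n]$ have been tested, and $f$ has asymmetry at most $\theta$ on this interval.

Fix $r_\theta<\rho'<\bar\rho<\lambda$. Choose $k_0\ge n_0$ such that

$$2\lambda^{k_0}<\rho'/r_\theta-1,\qquad\rho_{k_0}\ge\rho',\qquad(\lambda-\tfrac12)/k_0\le\bar\rho-\rho'.$$

A sweep $S(\rho,k)$ with $\rho\ge\rho'$ and $k\ge k_0$, started at $m\ge k_0$, cannot break. Indeed, at a break, (10) with $\eta=0$ would give $\rho/r_\theta-1\le2\rho^k$. All constants below are independent of $f$ and $q$.

It follows that Phase 1 never goes beyond its $k_0$th sweep. After $t$ iterations of that phase,

$$R_n\ge(\lambda/\rho_{k_0})^t/(1+\delta/3).$$

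Phase 1 therefore lasts $O(\log Q_q)=O(q^2)$ iterations.

Round $q$ starts at an iteration $m\ge q$. For $q\ge k_0$, one of the ratios listed in Phase 3 lies in $[\rho',\bar\rho]$, and the corresponding sweep cannot break. Phase 3 then uses only ratios at most $\bar\rho$, and lasts at least $q^3$ iterations. For $q<k_0$ it lasts at most $k_0^4$ iterations.

Combining these facts with (17) and (19), we find that $t$ iterations into round $q$,

$$G_{m+t}\le e^{O(q^2)}\,\bar\rho^{\,t}\,G_m .$$

If iteration $N$ belongs to round $q$, then $q=O(N^{1/4})$, by the lower bound on the length of Phase 3. Hence

$$\log G_N\le N\log\bar\rho+O(q^3)=N\log\bar\rho+O(N^{3/4}).$$

Letting $\bar\rho$ decrease to $r_\theta$ proves the upper bound. The matching lower bound for $ML_N(\theta)$ is Theorem 2. For $\theta=1$ it follows from $\mathcal F_{\theta'}\subset\mathcal F_1$ on letting $\theta'\uparrow1$.

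(iii) By (1), for large $j$ and $u,v\in[A_j,B_j]$, the inequality $f(u)\le f(v)$ implies

$$|u-x^*|\le\Bigl(\frac{C+DL_j^\omega}{C-DL_j^\omega}\Bigr)^{1/\gamma}|v-x^*| .$$

By (i), the asymmetry on $[A_j,B_j]$ is therefore at most $\frac12+O(\lambda^{\omega j})$. Since $\tau_j\ge1/(5j^2)$, there is a uniform $n_1$ such that, for $j\ge n_1$, this asymmetry is at most $\frac12+\tau_j/8$ and both ends of $[A_j,B_j]$ have been tested.

In a halving sweep $\epsilon_j\ge\tau_j$. If $j=j(n)\ge n_1$, then (10), with $\theta=\frac12$ and $\eta=\epsilon_j/8$, gives $\epsilon_j\sigma_j\le4\sigma_n$. So there is no break at $n$. If a break occurs with $j<n_1$, then

$$\tau_{n_1}\le\epsilon_j\le8\sigma_n/\sigma_j\le8\,(3/5)^{n-j}.$$

Thus no halving sweep breaks after some uniform index $n_2$, and at most $n_2$ rounds are started.

The proof of (ii), applied with $\theta=\frac34$ on a smaller uniform neighbourhood of $x^*$, bounds the length of Phase 1 in these rounds. Phase 3 of round $q$ lasts at most $q^4$ iterations. Hence a halving sweep that never breaks starts at a uniformly bounded index. The result follows from (18) and $1/\tau_N\le\max\{5,K_N\}$. ■

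## 7 Discussion and conclusions

Table 2 collects the worst-case exponents for symmetric functions.

| | GS | GS4 [5] | Corollary 1 | Corollary 2 and Theorem 4 | lower bound |
|---|---|---|---|---|---|
| $\limsup\frac1N\log ML_N$ | $\simeq-0.4812$ | $\simeq-0.5177$ | $\le-0.6069$ | $-\log2$ | $-\log2\simeq-0.6931$ |

Table 2: Asymptotic worst-case performance for symmetric functions.

The algorithm of Corollary 2 also attains the optimal exponent for the average criteria of [5]. Fix a symmetric shape for $f$, and let $x^*$ be uniform on $[A,B]$. There are at most $2^{N-1}$ possible intervals $[A_N,B_N]$, so $\Pr(L_N\le t)\le2^{N-1}t/L_0$. It follows that

$$\log(L_02^{1-N})-1\le\mathbb E\log L_N\le\log\mathbb EL_N\le\log ML_N .$$

After division by $N$, all four terms tend to $-\log2$.

Knowing $N$ in advance matters more here than in Kiefer's problem. Over all uniextremal functions, GS loses only a bounded factor to the Fibonacci algorithm. For every $\theta<1$, Theorems 1(ii) and 2 show that the optimal length for a prescribed $N$ has exact order $r_\theta^N$. An algorithm that must serve all $N$, however, loses a factor exceeding $N\log N$ infinitely often. By Theorem 4(iii), neither the passage from exact symmetry to (1) nor the GS guarantee narrows the class of attainable factors $K_N$.

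The constants in Theorem 4(ii) and (iii) may be large, and we make no claim that the adaptive algorithm improves on GS for small $N$. Our selection rules also depend on the iteration index, whereas GS and GS4 depend only on the relative position of $E_n$ in $[A_n,B_n]$. We have not determined whether a rule of that restricted form can attain the worst-case rate $1/2$.
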